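# Construction of irreducible and non-redundant tree-like relational features with polynomial delay

Claude

*Autonomous unpublished manuscript*

**Abstract** The completeness theorem of Kuželka and Železný states that their algorithm RELF returns only irreducible tree-like features and represents the extension of every feature that is not strictly redundant. It bounds neither time nor memory. We show that all irreducible features of any template can be listed, each once, with polynomial delay and polynomial memory. The same algorithm lists frequent rooted core trees under homomorphism, which answers an open question of Dries and Nijssen. We also list exactly those irreducible features whose extensions are Pareto-optimal for one of the classes. The delay is again polynomial, after a preprocessing step that is exponential only in the number of examples. Under the exponential time hypothesis this dependence cannot be avoided.

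**Keywords** Inductive logic programming · Propositionalization · Pattern mining · Enumeration complexity

## 1 Introduction

Propositionalization turns relational examples into a table whose columns are truth values of conjunctive features. Kuželka and Železný (2011) build tree-like features from smaller blocks and discard reducible and redundant blocks on the way. Their main result (Theorem 7 of their paper) is that the resulting algorithm, RELF, is complete. Every feature it returns is irreducible, and every irreducible feature that is not strictly redundant covers the same examples as some returned feature.

The theorem does not say what this costs. RELF can use exponential time and memory before it produces a feature, even on two examples (Example 4). The best guarantee known to us for listing irreducible tree patterns is due to Dries and Nijssen (2012). Their algorithm stores the patterns found so far, and it finds the next one in time polynomial in the size of this store. They leave open whether the delay can be made independent of the number of earlier patterns. The obstacle is that deleting an atom from an irreducible feature may leave a reducible one.

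This work strengthens the completeness theorem in two ways (Theorem 4). First, for every template, *all* irreducible features can be listed with polynomial delay and polynomial memory. The algorithm also settles the question of Dries and Nijssen. Second, the list can be restricted to exactly the features that survive redundancy filtering, beginning with one feature per extension. This requires preprocessing, which takes polynomial time for any fixed number of examples. We prove that the two guarantees cannot be merged under the exponential time hypothesis.

The main new step concerns the subsumption order. A feature has few immediate generalizations, but it may have exponentially many immediate specializations. We show that a list of quadratically many specializations suffices to reach every feature. The reason is that a block of greatest *rank*, once removed, can be rebuilt from the blocks that remain. The rank may be enormous, but it is used only in the proof and is never computed.

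Section 2 fixes the setting. Section 3 describes generalization steps, and Sect. 4 shows how to undo them. Section 5 treats redundancy. Section 6 gives the algorithms and the main theorem, and Sect. 7 gives lower bounds. Related work is discussed in Sect. 8, and Sect. 9 concludes. Lemmas and proofs are collected in the Appendix.

## 2 Features and blocks

We use the framework of Kuželka and Železný (2011). A *template* $\tau$ is a finite set $\gamma$ of ground atoms whose arguments are marked as inputs ($+$) or outputs ($-$). Its constants are called *types*. Each atom has at most one input, and the types can be ordered so that the input of each atom precedes its outputs.

A *$\tau$-feature* is a connected constant-free conjunction with a substitution into $\gamma$ under which each variable occurs exactly once as an output and at least once as an input. We call this the *neutral setting*. In the *relaxed setting*, which is usual in pattern mining, a variable need not occur as an input. Statements apply to both settings unless we say otherwise.

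A $\tau$-feature is a tree. Its root is the unique atom without an input, and every other atom hangs on the atom that outputs its input variable. We regard the input and output roles as part of the feature. If a template allows a conjunction to be read from two different roots, each rooted reading is treated on its own, since reducibility depends on the root.

A *symbol* is a predicate together with the position of its input. A *root symbol* has no input. Let $\Sigma$ be a finite set of symbols, normally those of $\tau$, and let $r\ge1$ bound the number of outputs of a symbol.

**Definition 1** (Block) A *block* is an expression $B=\sigma(T_1,\dots,T_k)$. Here $\sigma\in\Sigma$ has $k$ outputs, and $T_i$ is the finite collection of blocks hanging on the $i$-th output. Members of $T_i$ have non-root top symbols. In the neutral setting each $T_i$ must be nonempty. A *feature* is a block whose top symbol is a root symbol. The number of atoms of $B$ is $|B|$, and $B[i\leftarrow T]$ is the result of replacing $T_i$ by $T$.

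A *host* is a finite set $H$ of marked ground atoms. A block *maps into* $H$ if some substitution sends each of its atoms to an atom of $H$ with the same symbol. The $\tau$-features are thus the features that map into $\gamma$.

An example $I$ is a finite set of facts, and $F$ *covers* $I$ if $I\models F$. The examples form a set $E=E^+\cup E^-$. The *extension* $\mathrm{ext}(F)$ is the set of examples that $F$ covers. Both mapping and covering are decidable in polynomial time by bottom-up evaluation (Yannakakis 1981). We write $N$ for the size of the input and work in the unit-cost RAM model.

**Definition 2** (Delay) An algorithm has *polynomial delay* if the time before the first output, between any two consecutive outputs, and after the last output is bounded by a fixed polynomial in $N$ and the sizes of the outputs adjoining that interval. It has *polynomial memory* if all the memory in use during each interval obeys such a bound.

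The size of the features has to enter this definition, because an irreducible feature can be exponentially larger than the input.

## 3 Reducibility and covers

**Definition 3** (Subsumption, irreducibility) We write $\sigma(T_1,\dots,T_k)\preceq\sigma'(T'_1,\dots,T'_{k'})$ if $\sigma=\sigma'$ and, for every $i$, each $C\in T_i$ satisfies $C\preceq C'$ for some $C'\in T'_i$. A block is *irreducible* if no two blocks hanging on the same variable, at any depth, are comparable under $\preceq$.

For features these notions coincide with the H-subsumption and non-H-reducibility of Kuželka and Železný. Every block reduces to a unique equivalent irreducible block, and $\preceq$ is a partial order on irreducible blocks (Lemma 1). Smaller means more general. From now on all blocks are irreducible, and $\max S$ denotes the set of maximal members of a set $S$ of blocks.

**Example 1** Take the train template
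$$hasCar(-c),\ hasLoad(+c,-l),\ box(+l),\ tri(+l),\ circ(+l).$$
Write $[bt]$ for the block $hasLoad(C,L)\wedge box(L)\wedge tri(L)$, and similarly for other loads. The feature $hasCar(\{[bt],[bc],[tc]\})$ is irreducible. Deleting any one leaf makes it reducible, so it cannot be reached by adding one atom to an irreducible feature.

**Definition 4** (Cover, rank, join) A block $D$ is a *lower cover* of $B$ if $D\prec B$ and no block lies strictly between them. The set of lower covers is $\mathrm{low}(B)$. For an antichain $T$ of blocks, ${\downarrow}T$ is the set of blocks below or equal to a member of $T$. For $C\in T$ put
$$T\ominus C=\max\big((T\setminus\{C\})\cup\mathrm{low}(C)\big).$$
The *rank* of $B=\sigma(T_1,\dots,T_k)$ is $\rho(B)=\sum_i|{\downarrow}T_i|$. The *join* of $B$ and $B'=\sigma(T'_1,\dots,T'_k)$ is
$$B\vee B'=\sigma\big(\max(T_1\cup T'_1),\dots,\max(T_k\cup T'_k)\big).$$

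The set ${\downarrow}T$ is finite, because its members are no deeper than $T$ and there are finitely many irreducible blocks of each depth. By Definition 3, the join is the least upper bound.

The next theorem adapts to our blocks facts that Kriegel (2018, 2021) established for $\mathcal{EL}$ concepts.

**Theorem 1** *Let $B=\sigma(T_1,\dots,T_k)$.*

1. *If $B'\prec B$, then $\rho(B')<\rho(B)$.*
2. *The lower covers of $B$ are the blocks $B[i\leftarrow T_i\ominus C]$ with $C\in T_i$, where $T_i\ominus C\neq\emptyset$ is required in the neutral setting. Distinct pairs $(i,C)$ give distinct covers, each of rank $\rho(B)-1$.*
3. *There are fewer than $|B|$ lower covers. They have at most $|B|(|B|-1)$ atoms in total and are computable in polynomial time.*

Consequently, in the relaxed setting the minimal blocks are the single atoms. In the neutral setting they are the *thin* blocks, in which exactly one block hangs on every output variable.

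One might try to list features by moving upward along all covers. There are too many of them.

**Example 2** Let loads have properties $a_1,b_1,\dots,a_n,b_n$, where $n\ge2$. Let $F$ have $n$ loads, the $i$-th with every property except $a_i$ and $b_i$. Add a load that has one property from each pair. Each of the $2^n$ resulting features has $F$ as a lower cover.

## 4 Undoing a generalization step

We now select a short list of specializations of each feature.

**Definition 5** (Successor) A *local change* of a block $D$ is obtained as follows. Choose an output variable of $D$, and let $U$ be the set of blocks hanging on it. If $U$ is empty, attach a single non-root atom. If $U$ has at least two members, all with the same top symbol, replace them by their join. Then reduce the result.

For an antichain $T$ put
$$\Lambda(T)=T\cup\bigcup_{S\in T}\mathrm{low}(S).$$
The *candidates* for $T$ are:

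- the joins of two distinct members of $\Lambda(T)$ with the same top symbol;
- the local changes of members of $\Lambda(T)$;
- in the relaxed setting, all single non-root atoms.

The *successors* of a feature $F=\sigma(T_1,\dots,T_k)$ are the features $F[i\leftarrow\max(T_i\cup\{C\})]$, where $C$ is a candidate for $T_i$.

**Definition 6** (Seed) In the relaxed setting a *seed* is a feature with one atom. In the neutral setting it is a feature $\sigma(T_1,\dots,T_k)$ in which all members of all $T_i$ are thin.

**Theorem 2** *Every feature that is not a seed is a successor of one of its lower covers. A feature with $n$ atoms has at most $3r|\Sigma|n^2$ successors. Each has at most $2n^2$ atoms, and all are computable in polynomial time.*

**Example 3** Remove $[bt]$ from the feature of Example 1. Its lower covers $[b]$ and $[t]$ are absorbed by the other loads, which leaves $T=\{[bc],[tc]\}$. However, $[b]$ and $[t]$ are themselves lower covers of the loads that absorbed them. Both therefore lie in $\Lambda(T)$, and their join restores $[bt]$.

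This fails for an arbitrary block, whose covers may be absorbed by much more specific siblings, as in Example 2. The proof shows that it works for a block of greatest rank.

## 5 Redundancy

**Definition 7** (Useful feature) A $\tau$-feature $G$ *improves on* $F$ *for* $E^+$ if $\mathrm{ext}(G)\ne\mathrm{ext}(F)$ and
$$\mathrm{ext}(G)\cap E^+\supseteq\mathrm{ext}(F)\cap E^+,\qquad \mathrm{ext}(G)\cap E^-\subseteq\mathrm{ext}(F)\cap E^-.$$
Improvement for $E^-$ is symmetric. A $\tau$-feature and its extension are *useful* if, for at least one of the two classes, no $\tau$-feature improves on it.

A feature that is not useful is strictly redundant in the sense of Kuželka and Železný. Hence representing all useful extensions implies their completeness property.

**Example 4** Take the template $obj(-x),p_1(+x),\dots,p_n(+x)$. Let there be one positive and one negative example, each a copy of
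$$\{obj(c_j)\mid j\le n\}\cup\{p_i(c_j)\mid i\ne j\}.$$
No leaf block is redundant. The $2^n-1$ nonempty combinations of leaves hold for pairwise different sets of objects, and none dominates another. RELF, as specified, builds all of them before it returns a feature.

To locate useful extensions we use the standard direct product. For $X=\{I_1,\dots,I_s\}\subseteq E$, the host $H_X$ has one atom for each choice of an atom of $\gamma$ and of facts from $I_1,\dots,I_s$, all with the same predicate. Its $j$-th argument is the tuple of their $j$-th arguments, and it carries the marks of the template atom. A substitution into $H_X$ is a tuple of substitutions into the factors. Therefore
$$F\text{ maps into }H_X\iff F\text{ is a }\tau\text{-feature and }X\subseteq\mathrm{ext}(F).\tag{1}$$

## 6 Feature construction algorithms

A family $\Phi$ of features is *hereditary* if $F\preceq G\in\Phi$ implies $F\in\Phi$. Compliance with a template and minimum frequency are hereditary conditions.

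Order the features lexicographically by their expressions, with siblings sorted recursively. For a feature $F$ that is not a seed, let $\mathrm{par}(F)$ be the first lower cover of $F$ that has $F$ as a successor. It exists by Theorem 2. Algorithm 1 is reverse search (Avis and Fukuda 1996) for this parent function, with the alternating output rule of Uno (2003).

**Algorithm 1** Listing a hereditary family $\Phi$

```
for each seed F in Φ do Visit(F, even)

procedure Visit(F, parity)
    if parity = even then output F
    for each distinct successor G of F, in order, do
        if G is in Φ, G is not a seed and par(G) = F then
            Visit(G, opposite parity)
    if parity = odd then output F
```

The recursion can be very deep, but it needs no stack, because the caller can be recomputed as $\mathrm{par}(F)$.

**Theorem 3** *Let $\Phi$ be a finite hereditary family whose membership test runs in time polynomial in $N$ and the size of the tested feature. In the neutral setting, assume also that $\Phi$ consists of the features that map into a given host of polynomial size. Then Algorithm 1 can be implemented to output every member of $\Phi$ exactly once, with polynomial delay and polynomial memory. In the relaxed setting the bounds hold in terms of either adjoining output alone.*

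Rooted labelled trees are features of the relaxed setting. Each node is an atom with one output, and its symbol records the labels of the node and of its incoming edge. Core trees are then the irreducible features. Dries and Nijssen (2012) define the support of a tree as the number of graph nodes to which homomorphisms can send its root. They ensure finiteness by conditions on the labelled paths that start at the root. Minimum support and their path conditions are hereditary and testable in polynomial time, so Theorem 3 answers their question.

**Corollary** *The frequent rooted core trees of a labelled graph, under any of these path conditions that ensures finiteness, can be listed with polynomial delay and polynomial memory.*

We can now state the main theorem. Put $\Pi=\prod_{I\in E}(2+|I|)$, so that $\Pi\le N^{O(|E|)}$ and $\Pi\le2^{O(N)}$.

**Theorem 4** *Let $\tau$ be any template and $E=E^+\cup E^-$ a set of examples.*

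*(a) All irreducible $\tau$-features can be listed, each once, with polynomial delay and polynomial memory. The same holds for those covering at least $s$ examples from a given subset of $E$. Here $s$ is part of the input in the relaxed setting and is any fixed constant in the neutral setting.*

*(b) After preprocessing in time polynomial in $N$ and $\Pi$, the useful irreducible $\tau$-features, and no others, can be listed, each once, with polynomial delay. The list begins with exactly one feature for each useful extension.*

Each part yields the conclusion of Theorem 7 of Kuželka and Železný (2011), now with a bound on the cost. Part (a) does not filter redundant features, so its list can be much longer than that of RELF. In part (b), the initial segment already satisfies their conclusion and repeats no extension. We claim no polynomial memory bound in part (b).

## 7 Lower bounds

Neither the restriction on $s$ nor the preprocessing in Theorem 4 can be dropped, under standard assumptions.

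**Theorem 5** *(i) Unless $\mathrm P=\mathrm{NP}$, Theorem 4(a) fails in the neutral setting when $s$ is part of the input.*

*(ii) Suppose an algorithm lists distinct irreducible $\tau$-features and represents every useful extension. Suppose also that it either outputs only useful features or never repeats an extension. If it has polynomial delay after preprocessing in time $f(|E|)\,N^{o(|E|)}$, for a computable $f$, then the exponential time hypothesis fails.*

## 8 Related work

The closest earlier results are those of Kuželka and Železný (2011) and of Dries and Nijssen (2012). Both characterize irreducibility by comparing siblings, and Lemma 1 repeats that characterization. The first paper gives no bound on the running time of feature construction. The second achieves incremental polynomial time. Theorem 3 removes the dependence on the earlier output from both time and memory. It also covers atoms with several outputs and the neutrality requirement.

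Kriegel (2018, 2021) showed that $\mathcal{EL}$ concepts form a graded distributive lattice. He described its covers and observed that a concept can have exponentially many immediate specializations. Polynomial-size sets of minimal generalizations are also known as frontiers (ten Cate and Dalmau 2022). Rebuilding a pattern as the join of two generalizations goes back to Apriori (Agrawal and Srikant 1994). What is new in Theorem 2 is that a block of greatest rank can be rebuilt even after its generalizations have been absorbed.

The preprocessing in Theorem 4(b) is the known construction of most specific generalizations from products (Baader et al. 1999; Barceló and Romero 2017; ten Cate et al. 2023). Theorem 5 is in the spirit of Haussler's (1989) hardness results for existential conjunctions. Tree mining has also been studied under partially injective homomorphisms (Schulz et al. 2018) and under subtree isomorphism (Komoto et al. 2026), which lead to different families of patterns.

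## 9 Conclusions

Complete construction of irreducible tree-like features needs only polynomial work per feature and no store of earlier features. Exact redundancy filtering can be added at a cost exponential in the number of examples, and such a cost is necessary under the exponential time hypothesis.

Our results are theoretical, and we have not compared the algorithms with RELF experimentally. A bound on the number of atoms is not a hereditary condition, because a generalization can be longer than the feature it generalizes. Our methods leave open whether the frequent irreducible features of bounded size can be listed with polynomial delay.

## Appendix: Theorems and proofs

A feature $F$ *H-subsumes* $G$ if some substitution sends each atom of $F$ to an atom of $G$ of the same depth. A $\tau$-feature is *H-reducible* if it is equivalent under H-subsumption to a smaller $\tau$-feature. In the first lemma, blocks need not be irreducible.

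**Lemma 1** *For features, H-subsumption coincides with $\preceq$. Every block is equivalent to exactly one irreducible block, which is no larger and is computable in polynomial time. A $\tau$-feature is irreducible if and only if it is not H-reducible.*

*Proof* A recursive witness of $F\preceq G$ is a depth-preserving substitution. Conversely, let $\vartheta$ preserve depth. It sends root to root. Suppose atom $b$ hangs on the output variable $v$ of atom $a$. Then $v\vartheta$ occurs in $a\vartheta$ and in $b\vartheta$, which is one level deeper. A variable occurs once as an output, and otherwise only as an input one level deeper. Hence $v\vartheta$ is an output of $a\vartheta$ and the input of $b\vartheta$. So $\vartheta$ preserves symbols and the places where blocks hang, and $F\preceq G$.

The relation $\preceq$ is decided by a table indexed by pairs of atoms. If two siblings satisfy $C\preceq C'$, deleting $C$ gives an equivalent smaller block and empties no collection. Repetition yields an irreducible block.

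For uniqueness, let $T,T'$ be corresponding sets at the top of two equivalent irreducible blocks. Each $C\in T$ satisfies $C\preceq C'\preceq C''$ for some $C'\in T'$ and $C''\in T$. Irreducibility gives $C''=C$, and induction on depth gives $C'=C$. By symmetry $T=T'$.

Finally, deletions preserve compliance with $\tau$, so a reducible $\tau$-feature is H-reducible. Any feature equivalent to an irreducible $F$ reduces to $F$ and is therefore no smaller. □

**Proof of Theorem 1** For blocks with the same top symbol, $\sigma(T'_1,\dots,T'_k)\preceq\sigma(T_1,\dots,T_k)$ holds exactly when ${\downarrow}T'_i\subseteq{\downarrow}T_i$ for all $i$. Moreover $T_i=\max{\downarrow}T_i$. This proves (1).

By finiteness, every block strictly below $C$ lies below or equals a lower cover of $C$. Hence, for $C\in T$,
$${\downarrow}(T\ominus C)={\downarrow}T\setminus\{C\}.\tag{2}$$
The blocks listed in statement (2) are therefore distinct, lie below $B$, and have rank $\rho(B)-1$. By statement (1) they are lower covers.

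Conversely, let $B'=\sigma(T'_1,\dots,T'_k)\prec B$. For some $i$, some $C\in T_i$ lies outside ${\downarrow}T'_i$. Then ${\downarrow}T'_i\subseteq{\downarrow}(T_i\ominus C)$, and in the neutral setting these sets are nonempty. Thus $B'\preceq B[i\leftarrow T_i\ominus C]$, so there are no other lower covers.

The blocks $C$ hanging on the top atom have $|B|-1$ atoms in total, which bounds the number of covers. By induction, the cover belonging to $C$ has at most
$$|B|-|C|+|C|(|C|-1)\le|B|\,|C|$$
atoms. Summing over $C$ gives the size bound. To compute the covers, process the sub-blocks once each, bottom-up, using statement (2). Each step makes polynomially many comparisons between blocks of polynomial size. □

**Lemma 2** *If $D\ne D'$ are lower covers of $C$, then $C=D\vee D'$. If $D$ is the only lower cover of $C$, then $C$ is a local change of $D$.*

*Proof* Distinct lower covers are incomparable, so $D\prec D\vee D'\preceq C$. This proves the first claim.

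We prove the second by induction on $|C|$. Write $C=\sigma(T_1,\dots,T_k)$ and $D=C[i\leftarrow T_i\ominus C']$. If $T_i$ had two members, each would give a lower cover, in either setting. So $T_i=\{C'\}$, and the set hanging on the $i$-th output of $D$ is $U=\mathrm{low}(C')$. There are three cases.

- If $U$ is empty, the setting is relaxed and $C'$ is a single atom. Attaching it to $D$ gives $C$.
- If $|U|\ge2$, the join of $U$ is $C'$ by the first claim. Replacing $U$ by its join gives $C$.
- If $U=\{D'\}$, then $C'$ is a local change of $D'$ by induction. The same change, made inside $D$, gives $C$. □

**Lemma 3** *Let $T$ be an antichain of blocks. Let $C$ have the greatest rank among those members of $T$ that have a lower cover. Then $\mathrm{low}(C)\subseteq\Lambda(T\ominus C)$.*

*Proof* Let $D\in\mathrm{low}(C)$. If $D\in T\ominus C$, we are done. Otherwise $D\prec S$ for some $S\in(T\setminus\{C\})\cup\mathrm{low}(C)$. The lower covers of $C$ are incomparable, so $S\in T\setminus\{C\}$. As $S$ is maximal in ${\downarrow}T$, equation (2) gives $S\in T\ominus C$.

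Since $D\prec S$, the block $S$ has a lower cover. Theorem 1 and the choice of $C$ give
$$\rho(D)<\rho(S)\le\rho(C)=\rho(D)+1.$$
No block can therefore lie strictly between $D$ and $S$. Thus $D\in\mathrm{low}(S)\subseteq\Lambda(T\ominus C)$. □

**Proof of Theorem 2** Let $F=\sigma(T_1,\dots,T_k)$ not be a seed.

Suppose first that some member of some $T_i$ has a lower cover. Choose $C\in T_i$ as in Lemma 3. Then $T_i\ominus C$ is nonempty, and Lemmas 2 and 3 show that $C$ is a candidate for it.

Otherwise all members of all $T_i$ are minimal blocks. As $F$ is not a seed, the setting is relaxed and some $T_i$ contains a single atom $C$. Again $C$ is a candidate for $T_i\ominus C$.

In both cases $F'=F[i\leftarrow T_i\ominus C]$ is a lower cover of $F$. By equation (2), $\max((T_i\ominus C)\cup\{C\})=T_i$. So $F$ is a successor of $F'$.

For the bounds, let $T$ have $m$ atoms in total. By Theorem 1, $\Lambda(T)$ has at most $m$ members and at most $m^2$ atoms in total. There are thus at most $m^2$ joins, $r|\Sigma|m^2$ local changes and $|\Sigma|$ single atoms. Each has at most $m^2+1$ atoms and is computable in polynomial time. Over the at most $r$ outputs of the root, the values of $m$ sum to $n-1$. This gives at most $3r|\Sigma|n^2$ successors, each of size at most $n+(n-1)^2+1\le2n^2$. □

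**Lemma 4** *In the neutral setting, suppose finitely many seeds map into a host $H$. They can be ordered so that the first seed, and the seed following a given one, can be found or shown not to exist in time polynomial in $|\Sigma|$, the size of $H$ and the sizes of these seeds.*

*Proof* Encode a thin block by its symbols in preorder. No such word is a proper prefix of another. Encode a seed by its root symbol followed, for each $i$, by the words of the members of $T_i$ in strictly decreasing lexicographic order and then a separator. Distinct thin blocks are incomparable, so these words correspond one-to-one to the seeds. Let $L$ be the set of words of seeds that map into $H$. It is finite and prefix-free.

We first decide in polynomial time whether a nonempty word $w$ is a prefix of a word in $L$. Call a constant of $H$ *live* if some thin block maps into $H$ with its input on that constant. The live constants form the least set that contains the input of every non-root atom whose outputs all belong to the set. They are thus computable in polynomial time.

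Reject $w$ if it already violates the syntax or the order of the encoding. Otherwise $w$ describes a partial feature. Call a variable of it *bare* if no block hangs on it yet. Call $w$ *tied* if it ends in a nonempty unfinished thin word that is a prefix of the preceding word $v$ of the same $T_i$.

If $w$ is not tied, putting one thin block on each bare variable completes the seed and respects the order. Hence $w$ is a prefix of a word in $L$ exactly when the partial feature maps into $H$ with all bare variables on live constants. Bottom-up evaluation decides this.

If $w$ is tied, any completion must continue along $v$ for zero or more letters and then use a smaller letter. There are at most $|v|\,|\Sigma|$ such extensions of $w$. None is tied, so we can test each as above.

To find the lexicographically first word of $L$, repeatedly append the least letter that passes the prefix test. To find the word after a given one, locate the last position at which a larger letter passes the test. Put the least such letter there, drop the remaining letters, and complete the word in the same way. □

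**Proof of Theorem 3** By heredity, $\mathrm{par}$ maps each non-seed member of $\Phi$ into $\Phi$, and it lowers the rank. It therefore defines a forest on $\Phi$ whose roots are the seeds in $\Phi$. Every child of a node is a successor of that node. So Algorithm 1 traverses this forest and outputs each node once.

By Theorems 1 and 2, the parent and the ordered list of children of a node $F$ are computable in time polynomial in $N$ and $|F|$. The parent has at most $|F|^2$ atoms, and each child has at most $2|F|^2$. The next sibling of $F$ is found by recomputing the children of its parent. Seeds are found by testing each root symbol in the relaxed setting, and by Lemma 4 in the neutral setting. Between steps we need to store only the current node, the parity of its depth, and whether we are entering or leaving it.

View the traversal as a sequence of events, each entering or leaving a node. Two kinds of event produce no output.

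- After entering an odd node, we either enter an even child or leave the odd node.
- After leaving an even node, we enter an even sibling, leave the odd parent, enter the next seed, or stop.

In every case the next event produces an output or the algorithm stops. So at most one event separates two consecutive outputs.

Consecutive events concern the same node, a parent and a child, two siblings, or two seeds. In the first three cases each of the two sizes is polynomially bounded by the other. In the last case the new seed is the next output. This proves the bounds on delay and memory. In the relaxed setting all seeds have one atom, so either adjoining output bounds all sizes in the interval polynomially. □

**Proof of Theorem 4** (a) The depth of a $\tau$-feature is at most $|\gamma|$, so the families in question are finite. They are hereditary and have polynomial-time membership tests. In the relaxed setting Theorem 3 applies directly.

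In the neutral setting use the host $\gamma$ for the unconstrained family. For a fixed threshold $s$, use the disjoint union of the hosts $H_X$ over all $s$-element sets $X$ of the given examples. This host has polynomial size. Features are connected, so by (1) it defines the required family.

(b) *Preprocessing.* Fix $X\subseteq E$. Types increase from inputs to outputs in $H_X$, so we can process its atoms children first. Let $h$ be an atom with symbol $\sigma$ and outputs $c_1,\dots,c_k$. Let $A_i$ be the set of blocks $U(h')$ defined for atoms $h'$ with input $c_i$. Put
$$U(h)=\sigma(\max A_1,\dots,\max A_k),$$
except that $U(h)$ is left undefined in the neutral setting if some $A_i$ is empty.

A block $B$ maps into $H_X$ with its top atom on $h$ if and only if $U(h)$ is defined and $B\preceq U(h)$. Indeed, $B=\sigma(T_1,\dots,T_k)$ maps in this way exactly when each member of each $T_i$ maps onto an atom with input $c_i$. By induction, this says that each member of $T_i$ lies below or equals a member of $A_i$.

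We store each $U(h)$ by pointers to its children. Alongside we tabulate the relation $U(h)\preceq U(h')$, and whether $U(h)$ can be satisfied in a given example with its top atom on a given fact. Each entry is computed from the entries for the children. There are at most $\Pi$ sets $X$, and $|H_X|\le|\gamma|\Pi$. So the total time is polynomial in $N$ and $\Pi$.

Let $M_X$ consist of the maximal features among those $U(h)$, for root atoms $h$, whose extension is exactly $X$. By (1) these are $\tau$-features. Conversely, a $\tau$-feature $F$ with extension $X$ satisfies $F\preceq U(h)$ for some root atom $h$. Then
$$X\subseteq\mathrm{ext}(U(h))\subseteq\mathrm{ext}(F)=X.$$
So $M_X$ is precisely the set of maximal $\tau$-features with extension $X$. In particular, $X$ is an extension exactly when $M_X\neq\emptyset$. Pairwise comparison of the extensions identifies the useful ones.

*Listing.* Start a queue with pointers to one member of $M_X$ for each useful $X$, followed by the other members of these sets. Repeatedly remove the first feature $F$, write it out in full, and compute its lower covers. Append each cover that has the same extension as $F$ and has not been appended before. The last condition is tested in a trie of sorted expressions.

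Each round takes time polynomial in $N$ and $|F|$. Members of the sets $M_X$ are maximal for their extension, so they are never appended and nothing is output twice. All outputs are useful irreducible $\tau$-features.

Finally, a useful feature with extension $X$ lies below or equals a member of $M_X$ and is reached from it by a finite chain of lower covers. Every feature on the chain lies between two features with extension $X$ and so has extension $X$. Hence the whole chain is output. □

**Proof of Theorem 5** (i) Given a CNF formula with $n$ variables, take the template $q(-t,\dots,-t),\ zero(+t),\ one(+t)$, where $q$ has arity $n$. For each clause form an example containing $zero(0)$, $one(1)$, $zero(*)$ and $one(*)$. For each literal of the clause add the fact $q(*,\dots,*,b,*,\dots,*)$. Here $b$ is the value that satisfies the literal, and it stands at the position of the literal's variable.

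An irreducible feature puts a nonempty subset of $\{zero,one\}$ on each position. It covers the example of a clause exactly when, for some literal of the clause, that position carries only the satisfying value. So some feature covers all examples if and only if the formula is satisfiable. Features have at most $2n+1$ atoms. Running a polynomial-delay algorithm with $s=|E|$ until it outputs or stops would therefore decide satisfiability in polynomial time.

(ii) We use the following result (Chen et al. 2006). Unless the exponential time hypothesis fails, no algorithm decides in time $g(k)|V|^{o(k)}$, for any computable $g$, whether a graph with vertex set $V$ has a dominating set of size at most $k$.

Given a graph and $k\le|V|$, take the template consisting of $obj(-x)$, a nullary atom $z$, and $p_{v,j}(+x)$ for $v\in V$ and $1\le j\le k$. An *object* is a constant satisfying $obj$. The examples are as follows.

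- The positive example $I_0$ has one object with all the properties.
- For $1\le i\le k$, the positive example $I_i$ has an object for each $u\in V$. It has $p_{v,j}$ if $j\ne i$ or $u$ dominates $v$.
- The only negative example $J$ contains $z$ and an object for each $w\in V$. This object has $p_{v,j}$ if $v\ne w$.

The feature $z$ has extension $\{J\}$. Every other irreducible feature has the form
$$F_S=obj(X)\wedge\bigwedge_{(v,j)\in S}p_{v,j}(X)$$
and covers $I_0$. It fails on $J$ exactly when each vertex occurs in a pair of $S$. For $i\ge1$, it covers $I_i$ exactly when one vertex dominates all $v$ with $(v,i)\in S$. So a feature with extension $E^+$ exists if and only if the graph has a dominating set of size at most $k$.

If such a feature exists, the useful extensions are $E^+$ and $\{J\}$, and only $z$ has the latter. An algorithm that outputs only useful features then outputs one with extension $E^+$ among its first two. An algorithm that never repeats an extension does so among its first $2^{k+2}$.

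We have $|E|=k+2$ and $N=|V|^{O(1)}$, and features have at most $k|V|+1$ atoms. Inspecting at most $2^{k+2}$ outputs thus decides the dominating set problem in time $g(k)|V|^{o(k)}$. □

## References

Agrawal, R., & Srikant, R. (1994). Fast algorithms for mining association rules in large databases. In *VLDB 1994*.

Avis, D., & Fukuda, K. (1996). Reverse search for enumeration. *Discrete Applied Mathematics*, *65*, 21–46.

Baader, F., Küsters, R., & Molitor, R. (1999). Computing least common subsumers in description logics with existential restrictions. In *IJCAI 1999*.

Barceló, P., & Romero, M. (2017). The complexity of reverse engineering problems for conjunctive queries. In *ICDT 2017* (pp. 7:1–7:17).

Chen, J., Huang, X., Kanj, I. A., & Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, *72*(8), 1346–1367.

Dries, A., & Nijssen, S. (2012). Mining patterns in networks using homomorphism. In *SDM 2012*. arXiv:1110.3225.

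Haussler, D. (1989). Learning conjunctive concepts in structural domains. *Machine Learning*, *4*, 7–40.

Komoto, K., Kurita, K., & Ono, H. (2026). The complexity of maximal and closed frequent tree mining on bounded height trees. arXiv:2602.03436.

Kriegel, F. (2018). The distributive, graded lattice of $\mathcal{EL}$ concept descriptions and its neighborhood relation. In *CLA 2018* (pp. 267–278).

Kriegel, F. (2021). Navigating the $\mathcal{EL}$ subsumption hierarchy. In *DL 2021*.

Kuželka, O., & Železný, F. (2011). Block-wise construction of tree-like relational features with monotone reducibility and redundancy. *Machine Learning*, *83*, 163–192.

Schulz, T. H., Horváth, T., Welke, P., & Wrobel, S. (2018). Mining tree patterns with partially injective homomorphisms. In *ECML PKDD 2018*.

ten Cate, B., & Dalmau, V. (2022). Conjunctive queries: unique characterizations and exact learnability. *ACM Transactions on Database Systems*, *47*(4).

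ten Cate, B., Dalmau, V., Funk, M., & Lutz, C. (2023). Extremal fitting problems for conjunctive queries. In *PODS 2023*. arXiv:2206.05080.

Uno, T. (2003). *Two general methods to reduce delay and change of enumeration algorithms*. Technical report, National Institute of Informatics, Tokyo.

Yannakakis, M. (1981). Algorithms for acyclic database schemes. In *VLDB 1981* (pp. 82–94).
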